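# The Price of Dependence in Multi-transport Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-transport regression models a response distribution as a weighted Fréchet mean of a transported reference and $p$ transported predictor distributions. We study its minimax prediction error from $n$ fully observed samples on a compact interval. Each predictor is assumed to have a density bounded by a fixed constant, and the dependence between predictors is unrestricted. For every fixed $p$, least squares converges at the optimal rate $n^{-1/2+o(1)}$, whereas the available guarantee is $n^{-1/3}$ under a joint condition on the design. The factor $n^{o(1)}$ cannot be removed, and for $p\ge4$ and a density bound of at least $7$ it exceeds every power of $\log n$. The exponent changes when the number of predictors grows slowly. If $\exp(2\sqrt{\log n\log\log n})\le p\le n^{o(1)}$, the minimax rate is $n^{-3/8+o(1)}$. We also find the exponent for Hölder densities and for polynomially many predictors. For pairwise independent predictors and $p\le n^{1/2-\delta}$, the minimax squared error is of exact order $p\log n/n$. One least squares estimator, with no tuning parameter, attains all these rates.

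## 1 Introduction

Many data sets consist of probability distributions, such as age-at-death profiles or records from wearable devices; see Petersen, Zhang and Kokoszka (2022) for a review. When one distribution is to be predicted from several others, the predictors are often strongly dependent. The male and female mortality distributions of one country are a typical pair.

Regression between distributions has been formulated in tangent spaces (Chen, Lin and Müller, 2023), along geodesics (Zhu and Müller, 2025) and through Kantorovich potentials (Kim and Zhu, 2026). Ghodrati and Panaretos (2022a) link one predictor to the response by a monotone transport map and obtain the rate $n^{-1/3}$. Their matching lower bound (Ghodrati and Panaretos, 2022b) uses point masses as predictors. Chen, Li, Bai and Lin (2026), cited below as Chen et al. (2026), introduced the multi-transport model, which averages several transported predictors and a transported reference. They prove the rate $n^{-1/3}$ for least squares under a continuity condition on the joint design, and attribute the exponent to the entropy of monotone maps.

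This leaves open how well one can predict when the predictors have bounded densities and may be nearly collinear. The difficulty is cancellation: large changes in the individual maps can add up to a very small change in the prediction. Work on scalar additive models with dependent designs controls cancellation through Riesz bounds (Ferrere, Gamboa and Loubes, 2026). We impose no condition of this type.

For predictors with bounded densities we obtain three conclusions.

1. *A fixed number of predictors.* Under arbitrary dependence, least squares has squared error $n^{-1+o(1)}$ (Theorem 1). In the worst case no estimator improves on $(\log n)^p/n$. With four predictors and density bound $7$, no power of $\log n$ suffices (Theorem 2).
2. *Independent predictors.* Under pairwise independence, the minimax squared error is of order $p\log n/n$ for $p\le n^{1/2-\delta}$ (Theorem 3). This includes the single-predictor model.
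3. *A growing number of predictors.* Once $p\ge\exp(2\sqrt{\log n\log\log n})$, we determine the minimax squared error under arbitrary dependence, for every Hölder smoothness of the densities and up to subpolynomial factors (Theorem 4). For bounded densities and $p=n^{o(1)}$ it is $n^{-3/4+o(1)}$.

The proofs rest on a link with locally decodable codes (Katz and Trevisan, 2000). The maps act as a codeword, and at each quantile level the regression operator reads $p+1$ of its entries. Bounded densities mean that no entry is read too often. Our lower bounds turn codes into designs. They use finite differences of polynomials, the matching vector codes of Efremenko (2012), and lattice points on a sphere as in Behrend (1946) and Dvir, Gopalan and Yekhanin (2011). A relation between such codes and uniform deviations of sample means appears in Briët, Dvir and Gopi (2019). The geometric questions behind our upper bounds are close to those studied for real codes by Briët, Dvir, Hu and Saraf (2014) and Dvir, Saraf and Wigderson (2014).

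All distributions are fully observed here. The effect of sampling within each distribution is a separate question, treated for barycenters by Bourarach, Heck and Patilea (2026).

Section 2 collects background and Section 3 specifies the model. Section 4 states the results. All proofs are in the Supplementary Material that follows.

## 2 Preliminaries

### 2.1 Optimal Transport and Fréchet Means

We work on $[0,1]$. The Wasserstein distance is $d_{\mathcal W}(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|$, where $\|\cdot\|$ is the norm of $L^2(0,1)$. Let $\mathcal T$ be the set of nondecreasing maps of $[0,1]$ into itself that fix $0$ and $1$. For $T\in\mathcal T$, the push-forward $T\#\mu$ has quantile function $T\circ F_\mu^{-1}$ almost everywhere. A weighted Fréchet mean is obtained by averaging quantile functions.

### 2.2 Three Known Results

**(F1)** (Tropp, 2012, Theorem 1.1.) Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i=I$. Then $\mathbb P\{\lambda_{\min}(\sum_iX_i)\le1/2\}\le de^{-1/(8R)}$.

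**(F2)** (Guo, Shamai and Verdú, 2005.) Let $X$ be a square integrable random vector and $Z$ an independent standard Gaussian vector. For $Y_t=\sqrt tX+Z$, the mutual information satisfies $\frac{d}{dt}I(X;Y_t)=\frac12\mathbb E|X-\mathbb E(X\mid Y_t)|^2$.

**(F3)** (Grolmusz, 2000; see also Efremenko, 2012.) There is $c>0$ such that, for all large $h$, there are $k\ge\exp(c\log^2h/\log\log h)$ vectors $u_a\in\{0,\dots,5\}^h$ with $u_a\cdot u_a\equiv0$, and $u_a\cdot u_b\equiv1,3$ or $4$ for $a\ne b$, modulo $6$.

### 2.3 Notation

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$, and $|v|$ and $v\cdot w$ for the Euclidean norm and inner product. The standard basis vectors are $e_a$. Also $[N]=\{1,\dots,N\}$, $\mathbb N=\{0,1,\dots\}$, and $R^+$ is the pseudoinverse of a matrix $R$. Constants $c,C>0$ depend only on the quantities declared fixed. All statements are for $n$ larger than such a constant.

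## 3 Methodology

We use the model of Chen et al. (2026), with uniform reference distribution $\xi_0$. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_p)$ be the predictors and put $Q_j=F_{\xi_j}^{-1}$. Define

$$
\Theta=\Big\{(\alpha_jT_j)_{j=0}^p:\ \alpha_j\ge0,\ \sum_j\alpha_j=1,\ T_j\in\mathcal T\Big\},\qquad A_{\boldsymbol\xi}f=\sum_{j=0}^pf_j\circ Q_j .
$$

For $\theta\in\Theta$, the regression operator $\Gamma_\theta(\boldsymbol\xi)$ is the distribution with quantile function $A_{\boldsymbol\xi}\theta$. The response is

$$
\eta=T_\varepsilon\#\Gamma_{\theta^*}(\boldsymbol\xi),\qquad T_\varepsilon\in\mathcal T,\qquad\mathbb E\{T_\varepsilon(x)\mid\boldsymbol\xi\}=x.\tag{1}
$$

As in that paper, the law of $T_\varepsilon$ may depend on $\boldsymbol\xi$. Write $Y=F_\eta^{-1}$ and $\varepsilon=Y-A_{\boldsymbol\xi}\theta^*$. Then $|\varepsilon|\le1$ and $\mathbb E(\varepsilon\mid\boldsymbol\xi)=0$.

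### 3.1 Design Classes

Let $s\ge0$ and $B>1$.

**Assumption 1 (Marginal regularity).** Almost surely, each $\xi_j$ has a Lebesgue density bounded by $B$. If $s>0$, its derivatives up to order $\lceil s\rceil-1$ are also bounded by $B$, and the last of them is Hölder with exponent $s+1-\lceil s\rceil$ and constant $B$.

Let $\mathcal P_p(s,B)$ be the set of laws of $(\boldsymbol\xi,\eta)$ satisfying (1) and Assumption 1. Let $\mathcal P_p^{\rm ind}(B)$ consist of the laws in $\mathcal P_p(0,B)$ with pairwise independent predictors.

### 3.2 Estimation

We observe $n$ independent copies $(\boldsymbol\xi_i,\eta_i)$. Put $M_n(\theta)=n^{-1}\sum_i\|Y_i-A_{\boldsymbol\xi_i}\theta\|^2$. A least squares estimator is any measurable $\hat\theta\in\Theta$ with $M_n(\hat\theta)\le\inf_\Theta M_n+1/n$.

The predictive semi-norm is given by $\|f\|_P^2=\mathbb E\|A_{\boldsymbol\xi}f\|^2$. We compare

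$$
\mathfrak L_n(\mathcal P)=\sup_{P\in\mathcal P}\mathbb E\|\hat\theta-\theta^*\|_P^2
\quad\text{and}\quad
\mathfrak R_n(\mathcal P)=\inf_{\hat\Gamma}\sup_{P\in\mathcal P}\mathbb E\,d_{\mathcal W}^2\{\hat\Gamma(\boldsymbol\xi),\Gamma_{\theta^*}(\boldsymbol\xi)\}.
$$

Here $\boldsymbol\xi$ is a new draw, and $\hat\Gamma$ ranges over all estimators, whether or not they belong to the model. Thus $\mathfrak R_n\le\mathfrak L_n$.

## 4 Statistical Analysis

### 4.1 A Fixed Number of Predictors

The main tool is deterministic. A sum of $q$ long vectors may be short because of cancellation. The proposition rewrites every such sum with little cancellation, after replacing each vector by a subspace of small dimension.

**Proposition 1 (Stable re-expansion).** *Fix $q\ge2$. For large $N$, the following holds with $L=\exp\{C(\log N)^{1-1/(2q+1)}\}$ and any $k$. Let $F_1,\dots,F_q:[N]\to\mathbb R^k$ satisfy $|F_j|\le N$, and put $D(x)=\sum_jF_j(x_j)$. There are subspaces $W_{j,y}\subset\mathbb R^k$, for $j\in[q]$ and $y\in[N]$, of dimension at most $L$, such that for every $x\in[N]^q$,*

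$$
D(x)=\sum_{j=1}^qd_j(x),\qquad d_j(x)\in W_{j,x_j},\qquad|d_j(x)|\le L\{1+|D(x)|\}.
$$

**Theorem 1 (Near-parametric rate).** *Fix $p\ge1$ and $B>1$. Then*

$$
\mathfrak L_n\{\mathcal P_p(0,B)\}\le\frac1n\exp\big\{C(\log n)^{1-1/(2p+3)}\big\}.
$$

**Theorem 2 (The extra factor is needed).** *Fix $p\ge1$ and $B>1$. Then $\mathfrak R_n\{\mathcal P_p(0,B)\}\ge c(\log n)^p/n$. If $p\ge4$ and $B\ge7$, then*

$$
\mathfrak R_n\{\mathcal P_p(0,B)\}\ge\frac1n\exp\Big\{\frac{c(\log\log n)^2}{\log\log\log n}\Big\}.
$$

*Remark 1.* Assumption 4 of Chen et al. (2026) requires $\|A_{\boldsymbol\xi}f\|\le\Lambda\|f\|_P$ for all $f\in\Theta-\Theta$, throughout the support of the design. Bounded densities do not control $\Lambda$. Suppose $\xi_1$ equals $\xi_0$ with probability $1-\delta$ and another fixed distribution otherwise. Then $f=(\mathrm{id},-\mathrm{id})$ forces $\Lambda\ge\delta^{-1/2}$. Theorem 1 needs neither this condition nor identifiability of $\theta^*$.

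*Remark 2.* Our upper bounds for $s=0$ also hold for any absolutely continuous reference and predictors with $\xi_j\le B\,\mathbb E\xi_j$. Chen et al. (2026) mention this condition for a single component. To see this, let $H_j$ be the distribution function of $\mathbb E\xi_j$, and replace $\xi_j$ by $H_j\#\xi_j$ and $\theta_j$ by $\theta_j\circ H_j^{-1}$ on $(0,1)$. This leaves $A_{\boldsymbol\xi}\theta$ unchanged and gives Assumption 1.

### 4.2 Independent Predictors

**Theorem 3 (Exact order).** *Fix $B>1$ and $\delta\in(0,1/2)$. For $1\le p\le n^{1/2-\delta}$,*

$$
c\,\frac{p\log n}{n}\le\mathfrak R_n\{\mathcal P_p^{\rm ind}(B)\}\le\mathfrak L_n\{\mathcal P_p^{\rm ind}(B)\}\le C\,\frac{p\log n}{n}.
$$

For $p=1$ independence is no restriction. The model with one bounded-density predictor and a reference therefore has minimax squared error of order $\log n/n$.

### 4.3 A Growing Number of Predictors

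Put $\ell_n=\sqrt{\log n\log\log n}$, $\bar p=\min(p,\sqrt n)$ and

$$
r_{n,p}(s)=\frac{\bar p}{n}\Big(\frac{\sqrt n}{\bar p}\Big)^{1/(s+2)}.
$$

**Theorem 4 (The price of dependence).** *Fix $s\ge0$ and $B>1$.*

*(a) For every $p\ge1$, $\ \mathfrak L_n\{\mathcal P_p(s,B)\}\le C\log(np)\,r_{n,p}(s)$.*

*(b) For every $p\ge e^{2\ell_n}$, $\ \mathfrak R_n\{\mathcal P_p(s,B)\}\ge e^{-C\ell_n}r_{n,p}(s)$. This holds even if all predictor densities lie between $1/B$ and $B$ and all maps $T_j$ have slopes between $1/3$ and $3$.*

*In particular, if $e^{2\ell_n}\le p\le n^{o(1)}$, both risks equal $n^{-(2s+3)/(2s+4)+o(1)}$.*

*Remark 3.* For $s=0$ and $e^{2\ell_n}\le p\le n^{1/2-\delta}$, dependence multiplies the minimax squared error by $(\sqrt n/p)^{1/2}n^{o(1)}$. Smoother predictor densities reduce the error, and least squares adapts to their smoothness.

*Remark 4.* The lower bounds in Theorems 2 and 3 use densities that vanish on part of the interval and maps with jumps. We do not determine the exact subpolynomial factor for fixed $p\ge2$. Nor do we locate the change of exponent within the range $p\to\infty$, $p<e^{2\ell_n}$.

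# Supplementary Material

## S1 Proof of Proposition 1

We first pass to a large set of tuples on which every pair of coordinate partitions has few large singular values. We then remove the cancellation by repeated projection.

Several ideas are borrowed. The partitions in Step 1 are the common parts of Gács and Körner (1973). Step 2 derives a spectral bound from small-set expansion, as in Arora, Barak and Steurer (2015), using the argument of Nash (1958). A decomposition indexed by subsets, as in Step 3, occurs in Dymara and Januszkiewicz (2002).

Set

$$
\gamma=(\log N)^{-1/(2q+1)},\quad\vartheta=\frac{\gamma}{4+\gamma},\quad t=\lceil\vartheta^{-1}\log\log N\rceil,\quad\tau=e^{-\sqrt{\log N}} .
$$

Take $N$ large enough that $\gamma\le2^{-q}$. Let $\Omega\subset[N]^q$ be nonempty, with uniform law $\pi$. The letters $S,T,U$ denote nonempty subsets of $[q]$.

**Step 1: a regular measure.** For $A\subset\Omega$, join two points of $A$ when they agree in some coordinate $j\in S$. Let $\mathcal F_S(A)$ be the partition of $A$ into connected components, which we call cells. It has the following properties.

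- It has at most $N$ cells, and it becomes coarser as $S$ grows.
- A set that is measurable for both $\mathcal F_S(A)$ and $\mathcal F_T(A)$ is measurable for $\mathcal F_{S\cup T}(A)$.
- If $A'\subset A$, then $\mathcal F_S(A')$ refines the restriction of $\mathcal F_S(A)$ to $A'$.

Choose $A$ and a probability $\mu$ on $A$ minimizing

$$
\mathcal J(A,\mu)=\mathrm{KL}(\mu\|\pi)-\gamma\sum_SH_\mu\{\mathcal F_S(A)\},
$$

where $H_\mu$ is Shannon entropy. A minimizer exists by compactness. Replacing $A$ by the support of $\mu$ cannot increase $\mathcal J$, so we may assume $\mu>0$ on $A$. Since $\mathcal J(\Omega,\pi)\le0$,

$$
\mathrm{KL}(\mu\|\pi)\le2^q\gamma\log N.\tag{2}
$$

Write $\mathcal F_S=\mathcal F_S(A)$, let $c_S(x)$ be the cell containing $x$, and put $\mu_c=\mu(\cdot\mid c)$. We claim that for every cell $c\in\mathcal F_{S\cup T}$, every $\mathcal F_S$-measurable $X\subset c$ and every $\mathcal F_T$-measurable $X'\subset c$,

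$$
\mu_c(X\cap X')\le\mu_c(X\cup X')^{1+\gamma/2}.\tag{3}
$$

By stationarity, $\log\{\mu(x)/\pi(x)\}+\gamma\sum_S\log\mu\{c_S(x)\}$ is constant on $A$. Its $\mu$-mean shows that the constant is $\mathcal J(A,\mu)$. Let $\nu$ be a probability on $A'\subset A$, and let $c_S'(x)$ denote the cells of $\mathcal F_S(A')$. Then

$$
0\le\mathcal J(A',\nu)-\mathcal J(A,\mu)=\mathrm{KL}(\nu\|\mu)+\gamma\sum_S\mathbb E_\nu\log\frac{\nu(c_S)}{\mu(c_S)}-\gamma\sum_S\mathbb E_\nu\log\frac{\nu(c_S)}{\nu(c_S')}.
$$

Each term of the first sum is at most $\mathrm{KL}(\nu\|\mu)$, by data processing. Each integrand in the second sum is nonnegative. Hence

$$
\gamma\,\mathbb E_\nu\log\{\nu(c_{S\cup T})/\nu(c'_{S\cup T})\}\le2\,\mathrm{KL}(\nu\|\mu).
$$

Let $a=\mu(X\cap X')$, which we may assume positive, and $b=\mu(X\cup X')$. Take $A'=A\setminus(X\triangle X')$. Let $\nu=(b/a)\mu$ on $X\cap X'$ and $\nu=\mu$ outside $X\cup X'$. Then $\mathrm{KL}(\nu\|\mu)=b\log(b/a)$ and $\nu(c)=\mu(c)$.

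The set $X\cap X'$ equals both $X\cap A'$ and $X'\cap A'$, so it is $\mathcal F_{S\cup T}(A')$-measurable. It has $\nu$-mass $b$. The last display therefore gives $\gamma b\log\{\mu(c)/b\}\le2b\log(b/a)$, which is (3).

**Step 2: a trace bound.** Let $E_S$ be conditional expectation given $\mathcal F_S$. We show that on $L^2(\mu_c)$, for every $c\in\mathcal F_{S\cup T}$,

$$
\operatorname{tr}(E_SE_T)^t\le e^t.\tag{4}
$$

Combine (3) with $\mu_c(X\cap X')\le\min\{\mu_c(X),\mu_c(X')\}$. This gives

$$
\mu_c(X\cap X')\le2\{\mu_c(X)\mu_c(X')\}^\beta,\qquad\beta=(1+\vartheta)/2.
$$

If $f\ge0$ has mean one and second moment at most $M$, then

$$
\int_0^\infty\mu_c(f>v)^\beta dv\le\int_0^\infty\min(v^{-1},Mv^{-2})^\beta dv\le2M^{1-\beta}/\vartheta.
$$

Suppose that $f$ is also $\mathcal F_S$-measurable. Expand $f$ and $E_Tf$ into their level sets to obtain

$$
\int(E_Tf)^2d\mu_c=\int f\,E_Tf\,d\mu_c\le8\vartheta^{-2}M^{1-\vartheta}.
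$$

The same holds with $S$ and $T$ exchanged.

For a cell $y\subset c$ of $\mathcal F_S$, start from $1_y/\mu_c(y)$ and apply $E_T,E_S,E_T,\dots$, with $t$ factors in all. Since $(1-\vartheta)^t\le1/\log N$, the result has second moment

$$
M_y\le(8\vartheta^{-2})^{1/\vartheta}\mu_c(y)^{-1/\log N}.
$$

The trace in (4) equals $\sum_y\mu_c(y)M_y$. There are at most $N$ cells $y$, so Jensen's inequality bounds the trace by $e(8\vartheta^{-2})^{1/\vartheta}$. This is at most $e^t$ for large $N$, because $\vartheta^{-2}=O\{(\log N)^{2/5}\}$.

**Step 3: one elimination.** Define the *$S$-rank* of a function $A\to\mathbb R^k$ as the largest dimension spanned by its values on a cell of $\mathcal F_S$. Multiplication by a scalar function does not increase it. Operators on $L^2(\mu)$ act on such functions coordinatewise, and $\|\cdot\|_2$ is the norm of $L^2(\mu;\mathbb R^k)$.

Put $\tilde D=D/(1+|D|)$. We maintain a set $G\subset A$ and functions $D_T$ with

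$$
\sum_TD_T=1_G\tilde D.\tag{5}
$$

Initially $G=A$, $D_{\{j\}}(x)=F_j(x_j)/\{1+|D(x)|\}$, and the other $D_T$ vanish. Let $r_T$ be the larger of $1$ and the current $T$-rank of $D_T$.

A *sweep* treats each $S$ once, in order of increasing cardinality. Suppose that $S$ is next, and that for some $\Lambda\ge1/\tau$,

$$
|D_T|\le\Lambda\ \text{ for all }T,\qquad|D_T|\le\tau\Lambda\ \text{ for all $T$ already treated in this sweep}.\tag{6}
$$

On each cell $c\in\mathcal F_T$, take a singular value decomposition $D_T(x)=\sum_a\lambda_a\varphi_a(x)v_a$. It has at most $r_T$ terms, with $\varphi_a$ orthonormal in $L^2(\mu_c)$ and $v_a$ orthonormal in $\mathbb R^k$. Let $P_T$ project, cell by cell, onto those $\varphi_a$ with $\lambda_a\ge\tau\Lambda/\sqrt{r_T}$. Then

$$
\|(I-P_T)D_T\|_2\le\tau\Lambda.
$$

By (6), the retained functions satisfy $\sum_a\varphi_a(x)^2\le r_T/\tau^2$. So each matrix entry of $P_T$ is bounded in absolute value by the corresponding entry of $(r_T/\tau^2)E_T$.

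For each $T\not\subseteq S$ we define a contraction $L_T$ whose range lies in that of $P_S$.

- If $T\supsetneq S$, put $L_T=P_S$. This operator acts within the cells of $\mathcal F_T$, so $L_TD_T$ has $T$-rank at most $r_T$.
- If $S$ and $T$ are incomparable, $P_SP_T$ acts within the cells of $\mathcal F_{S\cup T}$. On each such cell, the entrywise bound and (4) give $\operatorname{tr}(P_SP_T)^t\le(e\,r_Sr_T\tau^{-4})^t$. The left side is the sum of the $2t$-th powers of the singular values of $P_SP_T$. Let $L_T$ retain, cell by cell, the singular values above $\tau$. Then $\|P_SP_T-L_T\|_{\rm op}\le\tau$, and $L_TD_T$ has $(S\cup T)$-rank at most $(r_Sr_T\tau^{-7})^t$.

In both cases $\|(P_S-L_T)D_T\|_2\le2\tau\Lambda$.

Simultaneously for all $T\not\subseteq S$, add $L_TD_T$ to $D_S$ and subtract it from $D_{S\cup T}$. This preserves (5). It does not increase $r_S$, because the added terms lie in the range of $P_S$. By (5), the new $D_S$ equals

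$$
(I-P_S)D_S+P_S(1_G\tilde D)-\sum_{T\subsetneq S}P_SD_T-\sum_{T\not\subseteq S}(P_S-L_T)D_T .
$$

Its norm is at most $2^{q+2}\tau\Lambda$, since the proper subsets of $S$ have been treated. The only other functions changed are the $D_U$ with $U\supsetneq S$. These are untreated, and their new norms are at most $2^q\Lambda$.

Put $H=2^{q+2}\log N$. Remove from $G$ the points where $|D_S|>H\tau\Lambda$ or some $|D_U|>H\Lambda$, and set all the functions to zero there. By Markov's inequality this removes $\mu$-mass at most $2^q/\log^2N$. Now (5) and (6) hold with $H\Lambda$ in place of $\Lambda$, and with $S$ treated.

**Step 4: iteration.** A sweep that starts with the uniform bound $\Lambda\ge1/\tau$ ends with the bound $\tau H^{2^q}\Lambda\le\sqrt\tau\,\Lambda$. Start from $\Lambda=N$. After at most $2\sqrt{\log N}$ sweeps, all $|D_T|$ are at most $1/\tau$. There have been $m\le2^{q+1}\sqrt{\log N}$ eliminations, so $\mu(G)\ge1/2$.

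Let $\rho_l$ be the largest value of $r_T$ with $|T|\le l$ during the whole process. Then $\rho_1=1$. Incomparable sets are both smaller than their union. So for $|U|\le l+1$, one elimination changes $r_U$ to at most $2r_U+2^q(\rho_l^2\tau^{-7})^t$. It follows that

$$
\rho_{l+1}\le2^{m+q+1}(\rho_l^2\tau^{-7})^t,
\qquad\text{and hence}\qquad
\log\rho_q\le Ct^{q-1}\sqrt{\log N}\le C\gamma\log N.
$$

The last inequality uses $\frac12+\frac{q-1}{2q+1}<1-\frac1{2q+1}$.

On $G$ put $d_j=(1+|D|)\sum_{S:\min S=j}D_S$. Then $\sum_jd_j=D$ and $|d_j|\le2^q\tau^{-1}(1+|D|)$. If $j\in S$, the set $\{x\in G:x_j=y\}$ lies in one cell of $\mathcal F_S$. So the values of $d_j$ on this set span at most $2^q\rho_q$ dimensions.

Finally, $\mathrm{KL}(\mu\|\pi)\ge\mu(G)\log\{1/\pi(G)\}-\log2$. With (2), this gives $\pi(G)\ge\pi_0:=\frac14N^{-2^{q+1}\gamma}$. Apply the construction to $\Omega=[N]^q$, remove $G$, and repeat. At most $1+q\log N/\pi_0$ rounds exhaust $[N]^q$. Let $W_{j,y}$ be the span of all $d_j(x)$ with $x_j=y$. Its dimension is at most $e^{C\gamma\log N}$, as required. ∎

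## S2 Upper Bounds

### S2.1 Reduction to a Variance Bound

Write $\|f\|_n^2=n^{-1}\sum_i\|A_{\boldsymbol\xi_i}f\|^2$ and $Z(f)=n^{-1}\sum_i\langle\varepsilon_i,A_{\boldsymbol\xi_i}f\rangle$. For $\hat f=\hat\theta-\theta^*$, the definition of $\hat\theta$ gives

$$
\|\hat f\|_n^2\le2Z(\hat f)+1/n.\tag{7}
$$

Divide $[0,1]$ into $N=n^2$ equal intervals. Let $\mathcal V$ be the space of tuples $(g_0,\dots,g_p)$ of functions constant on these intervals, with norm given by $\|g\|_\oplus^2=\sum_j\|g_j\|^2$. Put

$$
Z_*=\sup\{Z(g):g\in\mathcal V,\ \|g\|_P^2+\|g\|_\oplus^2/n\le1\}.
$$

**Lemma S1.** *Fix $B$. For $p\le n$ and $P\in\mathcal P_p(0,B)$,*

$$
\mathbb E\|\hat f\|_P^2\le C\min\{\mathbb E\|\hat f\|_n^2,\ \mathbb EZ_*^2\}+Cp\log n/n.
$$

*Proof.* For $f\in\Theta-\Theta$, let $\bar f\in\mathcal V$ consist of the interval averages. The total variations of the $f_j$ sum to at most $2$. Hence $\|\bar f\|_\oplus\le2$ and

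$$
\|A_{\boldsymbol\xi}(f-\bar f)\|\le\sqrt B\sum_j\|f_j-\bar f_j\|\le2\sqrt B/n.
$$

On $\mathcal V$ we have $A_{\boldsymbol\xi}^*A_{\boldsymbol\xi}\preceq B(p+1)I$. Let $\Sigma=\mathbb EA_{\boldsymbol\xi}^*A_{\boldsymbol\xi}$ and $\lambda=80B(p+1)\log n/n$. Apply (F1), with $R=1/(40\log n)$, to

$$
X_i=n^{-1}(\Sigma+\lambda I)^{-1/2}(A_{\boldsymbol\xi_i}^*A_{\boldsymbol\xi_i}+\lambda I)(\Sigma+\lambda I)^{-1/2}.
$$

With probability at least $1-1/n$, we get $\|g\|_P^2\le2\|g\|_n^2+\lambda\|g\|_\oplus^2$ for all $g\in\mathcal V$. On this event $\|\hat f\|_P^2\le8\|\hat f\|_n^2+C\lambda$. Since $\|\hat f\|_P\le1$ always, the first bound follows.

For the second bound, combine the same inequality with (7) and $Z(\hat f)\le Z_*(\|\hat f\|_P+Cn^{-1/2})+C/n$. ∎

We use the following identity twice. Let $\Psi:(0,1)\to\mathbb R^k$ be determined by $\boldsymbol\xi$, with $\mathbb E\int\Psi\Psi^\top\preceq I$. Put

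$$
v=\int\varepsilon\Psi,\qquad K=\mathbb E|v|^2,\qquad R=(\mathbb Evv^\top)^{1/2},\qquad w=R^+v.
$$

Then $\mathbb Ev=0$ and $v=Rw$ almost surely. Also $R\preceq I$, because $|\varepsilon|\le1$. Therefore

$$
K=\mathbb E\int\varepsilon\,(w\cdot R\Psi),\qquad\mathbb Eww^\top\preceq I,\qquad\mathbb E\int|R\Psi|^2\le\operatorname{tr}R^2=K.\tag{8}
$$

### S2.2 Proof of Theorem 1

Take a basis $g^{(1)},\dots,g^{(k)}$ of $\mathcal V$ that is orthonormal for the norm defining $Z_*$. Let $\Phi_j(y)\in\mathbb R^k$ list the values of $g_j^{(1)},\dots,g_j^{(k)}$ on the $y$th interval. An element of the unit ball has all its values bounded by $\sqrt{nN}$. Thus $|\Phi_j(y)|\le\sqrt{nN}\le N$.

Let $x_j(u)$ index the interval containing $Q_j(u)$, and put $\Psi(u)=\sum_j\Phi_j\{x_j(u)\}$. Then (8) applies. Moreover $Z_*=|n^{-1}\sum_iv_i|$, so $\mathbb EZ_*^2=K/n$.

Apply Proposition 1 to the $q=p+1$ functions $R\Phi_j$. Let $\Pi_{j,y}$ be the orthogonal projection onto $W_{j,y}$, which is not random. By Assumption 1, the set $\{u:x_j(u)=y\}$ has length at most $B/N$. Hence

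$$
\mathbb E\int|\Pi_{j,x_j(u)}w|^2du\le\frac BN\sum_y\operatorname{tr}(\Pi_{j,y}\mathbb Eww^\top)\le BL.
$$

By (8) and the Cauchy–Schwarz inequality,

$$
K\le\sum_j\mathbb E\int|\Pi_{j,x_j(u)}w|\;L\{1+|R\Psi(u)|\}\,du\le q\sqrt B\,L^{3/2}(1+\sqrt K).
$$

So $K\le4q^2BL^3$, and Lemma S1 completes the proof. ∎

### S2.3 The Upper Bound in Theorem 3

The next lemma integrates a two-point estimation bound, in the spirit of Ziv and Zakai (1969), over all noise levels.

**Lemma S2.** *Let $\mu$ be a probability on $\mathbb R^k$ supported on at most $N$ points. There is $M\succeq0$ with $\operatorname{tr}M\le2\log N$ and the following property. If the laws of $X$ and $X'$ are both at most $B\mu$, then for every fixed $w$, with $0/0=0$,*

$$
\mathbb E\frac{\{w\cdot(X-X')\}^2}{|X-X'|^2}\le B\,w^\top Mw.
$$

*Proof.* Let $X_0\sim\mu$ and $Y_t=\sqrt tX_0+Z$, with $Z$ independent and standard Gaussian. Put $C_t=\mathbb E\operatorname{Cov}(X_0\mid Y_t)$ and $M=\int_0^\infty C_t\,dt$. Since $I(X_0;Y_t)\le\log N$, (F2) gives the trace bound.

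Let $r_t(x)$ be the mean squared error of $\mathbb E(w\cdot X_0\mid Y_t)$ given $X_0=x$. The minimum of the Gaussian densities centered at $\sqrt tx$ and $\sqrt tx'$ has integral $\mathbb P(4Z_1^2>t|x-x'|^2)$. Hence

$$
r_t(x)+r_t(x')\ge\tfrac12\{w\cdot(x-x')\}^2\,\mathbb P(4Z_1^2>t|x-x'|^2).
$$

The right side integrates over $t$ to $2\{w\cdot(x-x')\}^2/|x-x'|^2$. Now use $\mathbb E\{r_t(X)+r_t(X')\}\le2B\,w^\top C_tw$. ∎

For $g\in\mathcal V$ put $\tilde g_j=g_j\circ Q_j-\mathbb E(g_j\circ Q_j)$. Then $A_{\boldsymbol\xi}g=\mathbb EA_{\boldsymbol\xi}g+\sum_{j\ge1}\tilde g_j$. By pairwise independence,

$$
\|g\|_P^2=\|\mathbb EA_{\boldsymbol\xi}g\|^2+\sum_{j\ge1}\mathbb E\|\tilde g_j\|^2.
$$

For each $j\ge1$, choose step functions forming an orthonormal basis for the form $\mathbb E\|\tilde g_j\|^2$, modulo its null space. Collect them in a vector $\Phi_j$. Let $K_j$ be the quantity $K$ in (8) for $\Psi=\Phi_j\circ Q_j-\mathbb E(\Phi_j\circ Q_j)$. The mean term contributes $\mathbb E\|n^{-1}\sum_i\varepsilon_i\|^2\le1/n$. So the Cauchy–Schwarz inequality gives

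$$
n\,\mathbb EZ_*^2\le1+\sum_{j\ge1}K_j.
$$

Let $Q_j'$ be an independent copy of $Q_j$, and let $U$ be an independent uniform variable. Put $X=R\Phi_j\{Q_j(U)\}$ and $X'=R\Phi_j\{Q_j'(U)\}$. By (8) and Jensen's inequality, $K_j\le\mathbb E|w\cdot(X-X')|$ and $\mathbb E|X-X'|^2\le2K_j$.

Apply Lemma S2 conditionally on everything except $U$, with $\mu$ the law of $R\Phi_j(U)$. The Cauchy–Schwarz inequality yields $K_j^2\le2K_j\,B\,\mathbb E(w^\top Mw)\le4BK_j\log N$. Thus $\mathbb EZ_*^2\le Cp\log n/n$, and Lemma S1 applies. ∎

### S2.4 Proof of Theorem 4(a)

**The case $p\le\sqrt n$.** We apply, one frequency at a time, a projection argument for convex hulls (Bousquet, Koltchinskii and Panchenko, 2002). Condition on the predictors.

Use the orthonormal basis $\varphi_\nu(u)=\sqrt2\sin(\pi\nu u)$, $\nu\ge1$. Define vectors in $\mathbb R^n$ by $\zeta_\nu=(\langle\varepsilon_i,\varphi_\nu\rangle)_i$ and $y_\nu=(\langle A_{\boldsymbol\xi_i}\hat f,\varphi_\nu\rangle)_i$.

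Each $Y_i$ is a mixture of indicators of intervals, so $|\langle Y_i,\varphi_\nu\rangle|\le1/\nu$. The coordinates of $\zeta_\nu$ are therefore independent, centered, and confined to intervals of length $2/\nu$. In particular they are sub-Gaussian with variance proxy $\nu^{-2}$. By (7),

$$
n\|\hat f\|_n^2\le2+\sum_\nu\big(4\zeta_\nu\cdot y_\nu-|y_\nu|^2\big).\tag{9}
$$

Each summand is at most $4|\zeta_\nu|^2$. So the terms with $\nu>n$ contribute at most $4$ in expectation.

Fix $\nu\le n$. Almost everywhere $\hat f_j(x)=\int1\{x>t\}\,d\hat f_j(t)$, where the signed measures $d\hat f_j$ have combined total variation at most $2$. Thus $y_\nu=\sum_j\int h_j(t)\,d\hat f_j(t)$. Here, with $F_{ij}$ the distribution function of the $j$th predictor in sample $i$,

$$
h_j(t)_i=\frac{\sqrt2}{\pi\nu}\big[\cos\{\pi\nu F_{ij}(t)\}-\cos\pi\nu\big].
$$

Let $m=\lceil(\sqrt n/p)^{1/(s+2)}\rceil$ and divide $[0,1]$ into $\nu m$ equal intervals. On each interval, $\nu F_{ij}$ varies by at most $B/m$ and is within $Cm^{-s-1}$ of its Taylor polynomial of degree $\lceil s\rceil$. Expand the cosine to the same degree. This shows that $h_j(t)_i$ is within $C\nu^{-1}m^{-s-1}$ of a polynomial of degree at most $\lceil s\rceil^2$ on that interval.

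Let $\Pi$ project $\mathbb R^n$ onto the span of the coefficient vectors of all these polynomials. It depends only on the predictors, its rank is at most $Cp\nu m$, and

$$
|(I-\Pi)h_j(t)|\le C\sqrt n\,\nu^{-1}m^{-s-1}.
$$

The $\nu$th summand in (9) is at most

$$
4|\Pi\zeta_\nu|^2+8\sup_{j,t}|\zeta_\nu\cdot(I-\Pi)h_j(t)|.
$$

Each coordinate of $h_j$ is $\sqrt2B$-Lipschitz, so restricting $t$ to a grid of mesh $1/n$ costs at most $C/\nu$. By the sub-Gaussian maximal inequality, the expectation of the last display is at most

$$
Cpm/\nu+C\sqrt{n\log n}\,\nu^{-2}m^{-s-1}.
$$

Sum over $\nu\le n$ and use $\sqrt n\,m^{-s-1}\le pm$. This gives $\mathbb E\|\hat f\|_n^2\le Cpm\log n/n$, and Lemma S1 finishes this case.

**The case $p>\sqrt n$.** Every $A_{\boldsymbol\xi}\theta$ is a probability mixture of the functions $1\{Q_j>t\}$, with mixing measure depending only on $\theta$. Hence $\sup_\Theta|M_n-\mathbb EM_n|$ is bounded by the largest deviation of a sample mean of

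$$
\langle Y-1\{Q_j>t\},\ Y-1\{Q_{j'}>t'\}\rangle
$$

from its expectation. These variables are bounded by $1$ and are $B$-Lipschitz in $t$ and in $t'$. Hoeffding's inequality on a grid of mesh $1/n$ bounds the expected supremum by $C\sqrt{\log(np)/n}$. Since $\mathbb EM_n(\theta)-\mathbb EM_n(\theta^*)=\|\theta-\theta^*\|_P^2$, the result follows. ∎

## S3 Lower Bounds

### S3.1 A Hypercube Lemma

This is a version of Assouad's method, with noise that is admissible in model (1).

**Lemma S3.** *Let $\omega$ be a random index with finitely many values. Suppose it determines predictors $\boldsymbol\xi^\omega$, a function $G_\omega$ and finitely many vectors $z_l\in\mathbb R^K$. Let $\psi_l$ be fixed functions on $(0,1)$. Suppose that for at least $15/16$ of the vectors $\sigma\in\{\pm1\}^K$ there is $\theta^\sigma\in\Theta$ with*

$$
A_{\boldsymbol\xi^\omega}\theta^\sigma=G_\omega+\sum_l(z_l\cdot\sigma)\psi_l\quad\text{for all }\omega.
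$$

*Assume also that:*

1. *$G_\omega+\sum_lt_l\psi_l$ is nondecreasing with values in $[0,1]$ whenever all $|t_l|\le1$;*
2. *$\|z_l\|_1\le1/2$ for all $l$, and $n\sum_l\mathbb Ez_{la}^2\le(4\pi)^{-2}$ for every coordinate $a$;*
3. *$\mathbb E\|\sum_l(z_l\cdot v)\psi_l\|^2\ge\lambda|v|^2$ for all $v\in\mathbb R^K$.*

*Then the minimax risk in model (1), with this design and these parameters, is at least $K\lambda/4$.*

*Proof.* Let $\zeta_l$ be independent with density $2\cos^2(\pi t)$ on $[-1/2,1/2]$. Put $g=A_{\boldsymbol\xi^\omega}\theta^\sigma$, $\varepsilon=\sum_l\zeta_l\psi_l$ and $Y=g+\varepsilon$.

Both $g+\varepsilon$ and $g-\varepsilon$ are nondecreasing with values in $[0,1]$. Thus $|\varepsilon(u)-\varepsilon(u')|\le|g(u)-g(u')|$ and $|\varepsilon|\le\min(g,1-g)$. So $\varepsilon=\chi_\zeta\circ g$ for a $1$-Lipschitz function $\chi_\zeta$, defined on the range of $g$ and equal to zero at $0$ and $1$. Extend it by continuity and then linearly across gaps. It is odd in $\zeta$, so $T_\varepsilon=\mathrm{id}+\chi_\zeta$ satisfies (1).

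Give the statistician $n$ copies of $\{\omega,(z_l\cdot\sigma+\zeta_l)_l\}$. These determine the data and are defined for every $\sigma$. The square root of the density of $\zeta_l$ has a derivative of $L^2$ norm $\pi$. A shift by $t$ therefore has squared Hellinger distance at most $\pi^2t^2$. By condition 2, flipping one coordinate of $\sigma$ gives squared Hellinger distance at most $1/4$ for the whole sample. The total variation distance is then at most $1/2$.

Under the uniform prior, every estimator $\hat\sigma\in[-1,1]^K$ thus has $\mathbb E|\hat\sigma-\sigma|^2\ge K/2$. The exceptional $\sigma$ contribute at most $K/4$.

Given $\hat\Gamma$, project its quantile function, in $L^2$ of $(\omega,u)$, onto the convex set $\{G_\omega+\sum_l(z_l\cdot v)\psi_l:v\in[-1,1]^K\}$. This does not increase the loss. By condition 3, it defines an estimator $\hat\sigma$ for which the loss of $\hat\Gamma$ is at least $\lambda|\hat\sigma-\sigma|^2$. ∎

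### S3.2 Theorem 2 and the Lower Bound in Theorem 3

**Lemma S4.** *Let $X_0,\dots,X_p$ be finite totally ordered sets with $|X_0|=N$ and $|X_j|\le BN$. Let $\pi_j:X_0\to X_j$ be random strictly increasing maps, with $\pi_0$ the identity. Suppose that fixed functions $\Phi_j:X_j\to\mathbb R^K$ satisfy*

$$
\sum_j\Phi_j\{\pi_j(x)\}=y\quad\text{for all }x\in X_0,
$$

*where $y$ is a random vector with $\mathbb Eyy^\top=I/k$. Put $\Lambda=\sum_j\max\|\Phi_j\|_1$. If $BN\Lambda\sqrt k\le\sqrt n$, then $\mathfrak R_n\{\mathcal P_p(0,B)\}\ge cK/n$. If the $\pi_j$ are independent, the same holds for $\mathcal P_p^{\rm ind}(B)$.*

*Proof.* Identify $X_j$, in order, with $N_j=|X_j|$ equal subintervals of $[0,1]$. Let $\xi_j$ be uniform on the intervals in $\pi_j(X_0)$. Its density is at most $B$, and $Q_j$ maps the interval $x$ onto the interval $\pi_j(x)$.

Put $\alpha_j=\max\|\Phi_j\|_1/\Lambda$ and $\rho=\sqrt{k/n}/(16\pi)$. Set $\theta_j^\sigma(0)=0$ and $\theta_j^\sigma(1)=\alpha_j$. For $t\in(0,1)$ in the $l$th interval $x_l$, set

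$$
\theta_j^\sigma(t)=\frac{\alpha_j}{4}\Big(1+t+\frac l{N_j}\Big)+\rho\,\Phi_j(x_l)\cdot\sigma.
$$

The last term is at most $\alpha_j/(8N_j)$ in absolute value. Hence $\theta^\sigma\in\Theta$ for every $\sigma$.

Moreover $A_{\boldsymbol\xi}\theta^\sigma=G_\omega+\rho\,y\cdot\sigma$, where $G_\omega$ is increasing with values in $[1/4,3/4]$. Apply Lemma S3 with the single function $\psi=1/4$, the vector $z=4\rho y$ and $\lambda=\rho^2/k$. ∎

All sets below are ordered lexicographically, so translations are strictly increasing. Let $\mathcal X(h,r)=\{x\in\mathbb N^h:\sum_ix_i=r\}$. Then

$$
|\mathcal X(h,r)|\le2^{h+r},\qquad|\mathcal X(h,r+1)|\le(1+h/r)|\mathcal X(h,r)|.
$$

**First bound in Theorem 2.** Fix an integer $M$ with $(1+1/M)^{p^2}\le B$, and put $X_j=\mathcal X(h,Mh+jp)$. Index the coordinates by the $K=k=\binom hp$ subsets $a\subset[h]$ of size $p$. For a uniformly random such subset $b$, set

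$$
\pi_j(x)=x+j1_b,\qquad\Phi_j(x)_a=\frac{(-1)^{p-j}}{p!}\binom pj\prod_{i\in a}x_i.
$$

The polynomial $j\mapsto\prod_{i\in a}\{x_i+j1_b(i)\}$ is monic of degree $p$ if $a=b$, and has lower degree otherwise. Taking its $p$th difference gives $y=e_b$. Since $N\Lambda\sqrt k\le e^{Ch}$, Lemma S4 applies with $h=\lfloor c\log n\rfloor$. ∎

**Second bound in Theorem 2.** It suffices to take $p=4$, since further predictors can have weight zero. Use the vectors of (F3), with $K=k$. Let $\zeta=e^{2\pi\mathrm i/6}$. Let $\sum_{j=1}^4c_jz^{j-1}$ be the cubic that equals $1$ at $z=1$ and vanishes at $\zeta$, $\zeta^3$ and $\zeta^4$.

Put $X_0=[100h]^h$ and $X_j=[100h+15]^h\times\{0,\dots,5\}$ for $j\ge1$. Then $|X_j|/N\le6e^{0.15}<7$. Let $\Phi_0=0$. For uniform $b\in[k]$ and $j\ge1$, set

$$
\pi_j(x)=\big(x+(j-1)u_b,\ u_b\cdot x\bmod6\big),\qquad\Phi_j(x,r)_a=\operatorname{Re}\big(c_j\zeta^{u_a\cdot x-r}\big).
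$$

Then

$$
y_a=\operatorname{Re}\Big\{\zeta^{(u_a-u_b)\cdot x}\sum_jc_j\zeta^{(j-1)u_a\cdot u_b}\Big\}=1\{a=b\}.
$$

Since $k\le6^h$, we have $N\Lambda\sqrt k\le e^{Ch\log h}$. Apply Lemma S4 with $h=\lfloor\sqrt{\log n}\rfloor$. ∎

**Lower bound in Theorem 3.** Fix an integer $M$ with $1+1/M\le B$. Put $X_0=\mathcal X(2k,2Mk)$ and $X_j=\mathcal X(2k,2Mk+1)$ for $j\ge1$. Let $\pi_j(x)=x+e_{b_j}$, with $b_1,\dots,b_p$ independent and uniform on $[2k]$.

Define $\phi(x)=(x_a-x_{k+a})_{a\le k}$, and view $\mathbb R^K$, $K=pk$, as $p$ blocks. Let $\Phi_0=-(\phi,\dots,\phi)$. For $j\ge1$, let $\Phi_j$ equal $\phi$ in block $j$ and zero elsewhere.

Then $y=\{\phi(e_{b_j})\}_{j\le p}$ and $\mathbb Eyy^\top=I/k$. Also $N\Lambda\sqrt k\le pe^{Ck}$. As $p\le n^{1/2-\delta}$, Lemma S4 applies with $k=\lfloor c\log n\rfloor$. ∎

### S3.3 Proof of Theorem 4(b)

Here we need a code whose length is nearly equal to its dimension. A very small decoding error is allowed.

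**Lemma S5.** *Let $h\ge3$ and $R,d\ge1$ be integers, and put $N=(20hR)^h$. There are integers $k\in[R^{h-2}/h,R^h]$ and $J\le2hR^2d^h$ with the following property. For $a,b\in[k]$ and $i\in[J]$ there are $N$-periodic functions $\phi_{ai}:\mathbb Z\to[-1,1]$, weights $w_{bi}:\mathbb Z\to[-1,1]$ and shifts $U_{bi}\in\{0,\dots,N-1\}$ such that, for all $x\in\mathbb Z$,*

$$
\sum_{i=1}^Jw_{bi}(x)\phi_{ai}(x+U_{bi})=1\{a=b\}+\delta_{ab}(x),\qquad|\delta_{ab}(x)|\le e^{-d}.
$$

*Proof.* Put $m=hR^2$ and $\mathrm e(t)=e^{2\pi\mathrm it}$. By the pigeonhole principle, some sphere centered at the origin contains $k\ge R^h/m$ points $u_a\in[R]^h$. For $a\ne b$, the integer $(u_b-u_a)\cdot u_b=|u_a-u_b|^2/2$ lies strictly between $0$ and $m$. So for every $y\in\mathbb R^h$,

$$
\frac1m\sum_{j=0}^{m-1}\mathrm e\{(u_a-u_b)\cdot(y+ju_b/m)\}=1\{a=b\}.\tag{10}
$$

Let $L=20hR$ and $\gamma=(L^{-1},\dots,L^{-h})$. For $v\in[0,1)^h$, the integer $U=\sum_l\lfloor Lv_l\rfloor L^{l-1}$ is less than $N$, and $U\gamma$ is within $1/L$ of $v$ in each coordinate, modulo $1$. We can therefore write

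$$
ju_b/m\equiv U_{bj}\gamma+v_{bj}\pmod{\mathbb Z^h},\qquad\|v_{bj}\|_\infty\le1/L.
$$

Take $y=x\gamma$ in (10). Since $|2\pi u_a\cdot v_{bj}|<1/3$, Taylor's formula shows that $\mathrm e\{u_a\cdot(x\gamma+ju_b/m)\}$ is within $e^{-d}$ of

$$
\sum_{\alpha\in\mathbb N^h,\ \|\alpha\|_1<d}\frac{(2\pi\mathrm iRv_{bj})^\alpha}{\alpha!}\,\phi_{a\alpha}(x+U_{bj}),\qquad\phi_{a\alpha}(x)=(u_a/R)^\alpha\,\mathrm e(x\,u_a\cdot\gamma).
$$

Substitution in (10) gives the required identity with at most $md^h$ complex terms. All weights and functions have modulus at most $1$. Taking real parts doubles the number of terms. ∎

**Parameters.** Put $V=(\sqrt n/\bar p)^{1/(s+2)}$, which lies in $[1,n^{1/4}]$. Apply Lemma S5 with

$$
h=\big\lceil\sqrt{\log n/\log\log n}\,\big\rceil,\qquad R=\lceil V^{1/h}\rceil,\qquad d=\lceil\log n\rceil.
$$

Then $R\le2e^{\ell_n/4}$ and $V\le R^h\le2^hV$. Hence $k$ and $N$ both equal $Ve^{O(\ell_n)}$, and $4J\le e^{2\ell_n}$.

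Put $M=\lfloor\bar p/(4J)\rfloor$, so that $M\ge1$ and $M=\bar pe^{O(\ell_n)}$. We use $p'=4JM$ predictors. The remaining predictors are uniform. They and the reference have weight zero.

**Predictors.** Fix three smooth functions:

- a nonzero $\psi\ge0$ supported in $[1/3,2/3]$;
- $\chi$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$;
- $\beta\ge0$, supported in $[-1,1]$, with $\sum_{x\in\mathbb Z}\beta(\cdot-x)=1$.

For a small constant $\kappa=\kappa(s,B)$, put

$$
\Delta=\kappa/N,\qquad I_x=[(x-1)\Delta,(x+1)\Delta],\qquad\psi_*=\kappa\psi,\qquad\psi_x(u)=\Delta^{s+1}\psi_*(u)\beta(u/\Delta-x).
$$

Each $\psi_x$ is supported in $I_x$, at most $1/\Delta$ of them are nonzero, and $\sum_x\psi_x=\Delta^{s+1}\psi_*$. By scaling and bounded overlap, any sum $\sum_xt_x\psi_x$ with $|t_x|\le1$ has Hölder norm of order $s+1$ at most $C\kappa$, with $C$ independent of $\kappa$. Since $V^{s+3}\le n^{3/4}$, we also have

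$$
e^{-d}\le1/n\le\Delta^{s+2}/k.\tag{11}
$$

Let $\omega=(b_g,r_g)_{g\le M}$ consist of independent uniform indices $b_g\in[k]$ and independent uniform signs $r_g$. Index the predictors by $(g,i,o,\pm)$, with $g\in[M]$, $i\in[J]$ and $o\in\{0,1\}$. Their quantile functions are

$$
Q_{gio\pm}(u)=u+U_{b_gi}\Delta\chi(u)\pm r_g\sum_{x:\ x+U_{b_gi}\equiv o\ (\mathrm{mod}\ 2)}w_{b_gi}(x)\psi_x(u).
$$

These functions fix $0$ and $1$, and are within $C\kappa$ of the identity in Hölder norm of order $s+1$. For small $\kappa$ they are increasing, and by the inverse function theorem their inverses obey a bound of the same form. So the densities satisfy Assumption 1 and lie between $1/B$ and $B$.

**Maps.** We store the codeword in the slopes of the maps. For $\sigma\in\{\pm1\}^{M\times k}$, let $f_{gio}$ be continuous, with $f_{gio}(0)=0$ and slope $\sum_a\sigma_{ga}\phi_{ai}(x)$ on $I_x$ for every $x\equiv o\pmod2$.

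By periodicity there are at most $MJN$ different slopes. By Hoeffding's inequality, for at least $15/16$ of all $\sigma$, they are all bounded in absolute value by $H=\sqrt{2k\log(32MJN)}$. For these $\sigma$ and $0<\rho\le1/(2p'H)$, put

$$
\theta^\sigma_{gio\pm}(t)=t/p'\pm\rho f_{gio}(t).
$$

The slopes lie in $[1/(2p'),3/(2p')]$ and the values at $1$ sum to one. Thus $\theta^\sigma\in\Theta$, and the normalized maps have slopes in $[1/3,3]$.

**The regression operator.** Write $U=U_{b_gi}$. Suppose that $\psi_x\ne0$ and $x+U\equiv o\pmod 2$. At the endpoints of $I_x$, both $Q_{gio+}$ and $Q_{gio-}$ equal $u+U\Delta$. Being increasing, both map $I_x$ onto $I_{x+U}$, where $f_{gio}$ is linear. Outside these intervals the two quantile functions agree. Therefore

$$
f_{gio}\circ Q_{gio+}-f_{gio}\circ Q_{gio-}=2r_g\sum_{x:\ x+U\equiv o}w_{b_gi}(x)\sum_a\sigma_{ga}\phi_{ai}(x+U)\,\psi_x .
$$

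Let $G_\omega$ be the average of the $p'$ quantile functions, and put $\varrho=2\rho\Delta^{s+1}$. Sum over $o$, $i$ and $g$, and use Lemma S5:

$$
A_{\boldsymbol\xi^\omega}\theta^\sigma=G_\omega+\varrho\sum_gr_g\sigma_{gb_g}\,\psi_*+\sum_x\Big\{2\rho\sum_{g,a}r_g\delta_{ab_g}(x)\sigma_{ga}\Big\}\psi_x .
$$

This has the form required in Lemma S3, with $K=Mk$ and with vectors $z_*$ and $z_x$ read off from the display. We check the three conditions.

1. Every function $G_\omega+t_*\psi_*+\sum_xt_x\psi_x$ with coefficients in $[-1,1]$ fixes $0$ and $1$ and has slope at least $1-C\kappa>0$.
2. By (11), the entries of $z_x$ are at most $\varrho\Delta/k$ in absolute value. So all $\ell_1$ norms are at most $M\varrho\le1/2$. For each coordinate, the sum of the second moments is at most $\varrho^2/k+\varrho^2\Delta/k^2\le2\varrho^2/k$. Condition 2 therefore holds if $\varrho^2\le k/(32\pi^2n)$.
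3. The signs $r_g$ make the contributions of different groups orthogonal. For $v=(v_g)_{g\le M}$, the main term of group $g$ has root mean square norm $\varrho\|\psi_*\||v_g|/\sqrt k$. Its error term is bounded pointwise by $\varrho e^{-d}\sqrt k\,|v_g|\psi_*$, whose norm is at most half as large by (11). Hence condition 3 holds with $\lambda=\varrho^2\|\psi_*\|^2/(4k)$.

Take the largest $\rho$ allowed by the two constraints. Lemma S3 gives

$$
\mathfrak R_n\{\mathcal P_p(s,B)\}\ge cM\varrho^2\ge c\min\Big\{\frac{Mk}{n},\ \frac{1}{MJ^2N^{2s+2}H^2}\Big\}\ge e^{-C\ell_n}\min\Big\{\frac{\bar pV}{n},\ \frac1{\bar pV^{2s+3}}\Big\}.
$$

Since $V^{2s+4}=n/\bar p^2$, both terms in the last minimum equal $r_{n,p}(s)$. ∎
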